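# Extinction of Classes in a Responsible Softmax Layer with Fixed Class Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

A responsible softmax layer estimates class probabilities by running $C$ steps of EM on each minibatch, starting from the weights left by the previous batch. This paper studies those weights when the $K$ class densities are held fixed and batches of $N$ samples are drawn independently from their mixture. We allow a constant step size $\gamma\le1$, so constant-step online EM for mixture weights is included. Put $\epsilon=\gamma/N$ and $L=1+\log(1/\epsilon)$.

We first consider softmax class densities on a cube of features, with a positive analytic base density and distinct class vectors in a fixed box. With one feature, almost surely all but $O(L^2)$ of the weights are exponentially small in $t$ at every late time $t$. This holds whatever the number of classes and their true frequencies. With $D$ features the bound is $O(L^{2D+2}\log^DK)$, for all but a fraction $1/K$ of the weight matrices. Conversely, for small $\epsilon$, order $(L/\log L)^D$ equally frequent classes on a grid do coexist.

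We then fix linearly independent densities whose ratios have finite moments of all orders, and let $\epsilon\to0$. Uniformly in the true frequencies, the time averages and exponential rates of the weights are given to within $o(\epsilon)$ by a likelihood penalized through the Fisher information. This yields sharp batch size thresholds for the survival of rare classes.

# Chapter 1. Introduction

## 1.1 Introduction

This paper shows that passing class weights from one minibatch to the next can remove classes from a model, even with a correct model and unlimited data. It asks how many classes can remain, and which ones.

Let $f_1,\dots,f_K$ be class densities, and let $p_\pi=\sum_k\pi_kf_k$ for $\pi$ in the probability simplex $S_K$. *Dynamic responsibility* replaces $\pi$ by the average posterior class probability over a sample. This is the EM step for mixing coefficients [DLR77], also used to adapt classifiers to new priors [SLD02]. On a fixed sample it converges to a maximum likelihood estimate (MLE) [CT84], at a known rate [Zha21].

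Coatney [Coa20] made this iteration into a neural network layer for imbalanced data. The layer takes only $C$ steps before the sample is replaced, so the fixed-sample theory does not describe it. He left for future work the relation between $C$ and the batch size, and the role of the Fisher information. The convergence theory of online and minibatch EM [CM09, NFM20] does not apply either, since it uses step sizes that decrease to zero.

Our main result, Theorem 3.5, concerns fixed softmax densities with bounded features, an analytic base density and bounded class vectors. With one feature, keeping $K$ classes alive requires $N/\gamma$ to grow like $\exp(c\sqrt K)$, even if the classes are equally frequent. Our second result, Theorem 4.5, fixes linearly independent densities and identifies the weights as $\gamma/N\to0$, at the scale on which rare classes live or die.

Several lines of earlier work are close. On a finite sample space, versions of this recursion describe wealth in betting markets [EHS02, KPSS14, BG19]. Zhitlukhin [Zhi21] studies a diffusion approximation for nearly identical agents. He obtains a complete survival criterion for two agents and sufficient conditions for more. Hofbauer and Imhof [HI09] relate time averages of a replicator diffusion to equilibria of a game modified by the noise. Our use of invariant measures and growth rates comes from stochastic persistence theory [SBA11].

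Analyticity has also been used before. Gyllenberg and Meszéna [GM05] use it to rule out the coexistence of infinitely many species. Polyanskiy and Wu [PW20] count complex zeros to show that the nonparametric MLE of a Gaussian mixture with subgaussian mixing distribution has $O(\log n)$ atoms on $n$ samples. We borrow the idea of counting zeros. The difficulty here is that the weights might cancel the effect of sampling noise to arbitrarily high order. We prevent this by finding a pole in the noise term that they cannot cancel.

Finally, implicit penalties caused by noise are known for stochastic gradient descent, including a log determinant [DML21] and a lasso [PRF22]. The penalty in Chapter 4 is an analogue for minibatch EM.

Chapter 2 covers the background. Chapter 3 bounds the number of surviving classes. Chapter 4 relates the layer to a penalized MLE, and Chapter 5 gives examples.

# Chapter 2. Background

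## 2.1 Dynamic Responsibility on Minibatches

Let $K\ge2$, and let the $f_k$ be positive probability densities. Throughout, we assume that $V=\max_{j,k}f_j/f_k$ has finite moments of all orders under each $f_k$. This holds for bounded logits and for Gaussians with a common covariance.

The data have density $p_*=p_{\pi^*}$, where $\pi^*\in S_K$. Write $P$ for integration against $p_*$, and $P_N$ for the average over a batch of $N$ independent samples. Set
$$G_k(\pi)=P_N[f_k/p_\pi],\qquad g_k(\pi)=P[f_k/p_\pi].$$
Starting from $\pi^0=\pi$, one batch is used for $C$ steps of size $\gamma\in(0,1]$:
$$\pi^{i+1}_k=\pi^i_k\big(1-\gamma+\gamma G_k(\pi^i)\big),\qquad 0\le i<C.\tag{2.1}$$
A new independent batch then starts from $\pi^C$. Let $\pi(t)$ be the state after $t$ batches, and let $\bar\pi(t)$ be the average of the first $Ct$ iterates. Unless a stationary start is specified, $\pi(0)$ is an interior point of $S_K$.

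The layer of [Coa20], with its network frozen, is the case $\gamma=1$. Online EM is the case $N=C=1$. We put
$$\epsilon=\gamma/N,\qquad L=1+\log(1/\epsilon).$$
The letters $c,c'$ denote positive constants that may change from line to line. A random quantity is $O_*(a)$ if its $L^r$ norm is $O(a)$ for every finite $r$. By the Marcinkiewicz–Zygmund inequality, $(P_N-P)F=O_*(N^{-1/2})$ whenever $|F|$ is at most a constant times a power of $V$.

## 2.2 Growth Rates

Let $\Phi(y)=\gamma^{-1}\log(1-\gamma+\gamma y)$, so that $\log y\le\Phi(y)\le y-1$. For $\pi\in S_K$ and a probability measure $\nu$ on $S_K$, define
$$\Lambda_k(\pi)=\frac1C\sum_{i<C}E\,\Phi(G_k(\pi^i)),\qquad \lambda(\nu)=\int\Lambda\,d\nu,\qquad \bar\pi_\nu=\int\frac1C\sum_{i<C}E\pi^i\,d\nu .$$
The expected change of $\log\pi_k$ over one batch is $C\gamma\Lambda_k(\pi)$. Since $1/P_NV\le G_k\le P_NV$, the function $\Lambda$ is continuous on $S_K$.

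**Definition.** The layer *carries at most $n$ classes* of a set $I$ if there is $\delta>0$ with the following property. From every interior start, almost surely, for all large $t$ at most $n$ of the weights $\pi_k(t)$, $k\in I$, exceed $e^{-\delta t}$. Which weights these are may depend on $t$.

**Lemma 2.1.** *Let $\nu_t$ be the empirical distribution of $\pi(0),\dots,\pi(t-1)$.*

*(a) Almost surely,*
$$\frac{\log\pi_k(t)}{C\gamma t}-\lambda_k(\nu_t)\to0,\qquad \bar\pi(t)-\bar\pi_{\nu_t}\to0,$$
*and every limit point $\nu$ of $(\nu_t)$ is invariant and has $\lambda_k(\nu)\le0$ for all $k$.*

*(b) If $\nu$ is invariant and ergodic, then $\bar\pi_\nu\cdot\lambda(\nu)=0$.*

*(c) Suppose that, for every probability measure $\nu$, at most $n$ of the numbers $\lambda_k(\nu)$, $k\in I$, vanish. Then the layer carries at most $n$ classes of $I$.*

*Proof.* The two limits follow from the strong law for martingales whose increments have bounded variance. The chain is Feller, so the same law, applied to a countable dense set of continuous functions, gives invariance. The inequality follows from $\pi_k(t)\le1$.

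For (b), the set $\{\pi_k>0\}$ and its complement are invariant. If the set is null, then $(\bar\pi_\nu)_k=0$. Otherwise $t^{-1}\log\pi_k(t)$ tends to $C\gamma\lambda_k(\nu)$ by the ergodic theorem, and to zero in probability by stationarity.

For (c), we may assume $|I|>n$. The $(n+1)$-th smallest of the $|\lambda_k(\nu)|$, $k\in I$, is a positive continuous function of $\nu$. It is bounded below by compactness. Now apply (a). ∎

**Lemma 2.2.** *With $c$ depending only on $C$ and on bounds for the moments of $V$,*
$$\pi^*\cdot\Lambda(\pi)\ge C^{-1}D_{\rm KL}(p_*\|p_\pi)-c\sqrt\epsilon .$$

*Proof.* Let $\tilde\pi^i$ be the iterates (2.1) with $g$ in place of $G$. We have
$$|G_k(\pi)-G_k(\pi')|\le P_N[V^2]\,\|\pi-\pi'\|_1,$$
and $G_k(\tilde\pi^i)-g_k(\tilde\pi^i)$ is centered and $O_*(N^{-1/2})$. Induction gives $\|\pi^i-\tilde\pi^i\|_1=O_*(\gamma N^{-1/2})$. The constants are free of $K$, by Minkowski's inequality with weights $\tilde\pi^i_k$.

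Now $|\Phi'(y)|\le1+1/y$ and $|\Phi''(y)|\le\gamma(1+1/y)^2$, so
$$E\Phi(G_k(\pi^i))=\Phi(g_k(\tilde\pi^i))+O(\sqrt\epsilon).$$
By Jensen's inequality, $\Phi(g_k(\pi))\ge\log g_k(\pi)\ge\int f_k\log(p_*/p_\pi)$. Average with weights $\pi^*_k$, and drop the nonnegative divergences with $i>0$. ∎

## 2.3 The Two-Constants Theorem

Let $F$ be holomorphic with $|F|\le1$ on a bounded domain $\Omega$, and suppose $|F|\le\eta$ on a compact segment $J\subset\Omega$. The two-constants theorem [Ran95, §4.3] states that
$$|F(z)|\le\eta^{\omega(z)},$$
where $\omega$ is the harmonic measure of $J$ in $\Omega\setminus J$, taken to be $1$ on $J$. The function $\omega$ has a positive lower bound on each compact subset of $\Omega$. If $\Omega$ is the unit disc and $J=[\tau,1/2]$, then $\omega(0)\to1$ as $\tau\downarrow0$.

# Chapter 3. The Number of Classes a Layer Can Carry

## 3.1 The Softmax Family

Let the features lie in $X=[0,1]^D$, and let $\mu$ be positive and real analytic on a neighborhood of $X$. For $w\in\mathbb R^D$ put
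$$\phi_w(x)=\frac{e^{w\cdot x}}{\int_Xe^{w\cdot y}\mu(y)\,dy}.$$
In this chapter $f_k=\phi_{w_k}\mu$, for distinct *class vectors* $w_1,\dots,w_K$ in the box $\mathcal B=[-a,a]^D$. The posterior is then a softmax of affine functions of $x$. Truncated exponentials are an example, as are truncated Gaussians with a common covariance.

Constants in this chapter depend only on $D$, $\mu$, $a$ and $C$. They do not depend on $K$, the class vectors, $\pi^*$, $N$ or $\gamma$.

Write $\phi_\pi=\sum_k\pi_k\phi_{w_k}$. This function is bounded above and below, and its derivatives of each order are bounded. For any $w$, set
$$G(w,\pi)=P_N[\phi_w/\phi_\pi],\qquad g(w,\pi)=P[\phi_w/\phi_\pi],$$
$$\lambda_\nu(w)=\int\frac1C\sum_{i<C}E\,\Phi(G(w,\pi^i))\,d\nu .$$
Then $\lambda_k(\nu)=\lambda_\nu(w_k)$. By Lemma 2.1(c), we need to control the zeros of $\lambda_\nu$ for an arbitrary probability measure $\nu$. Let $\mathbb H$ denote the open right half plane.

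**Lemma 3.1.** *For each bounded real box there are $r,c>0$ such that, for every batch and every $\pi$, the function $\Phi(G(\cdot,\pi))$ is holomorphic and bounded by $c$ on the complex $r$-neighborhood of the box. The same therefore holds for $\lambda_\nu$.*

*Proof.* On that neighborhood $\phi_w=\phi_{\operatorname{Re}w}\,(1+O(r))$. For small $r$, the ratio $\phi_w/\phi_\pi$ thus lies in a fixed compact convex subset of $\mathbb H$, and so does $G$. On such a set $\Phi$ is bounded uniformly in $\gamma$. ∎

## 3.2 A Pole Created by Sampling Noise

We now show that $\lambda_\nu$ cannot be too small. The idea is to test it on a class concentrated near one face of the cube, where a batch has few samples.

Fix $w'\in[-a,a]^{D-1}$. Write $w=(-z,w')$ and $x=(\xi,x')$, and regard $\lambda_\nu$ as a function of $z$. Define
$$I_z[A]=\int_Xze^{-z\xi}e^{w'\cdot x'}A(x)\mu(x)\,dx .$$
Then
$$\phi_w(x)=\frac{ze^{-z\xi}e^{w'\cdot x'}}{I_z[1]},\qquad g(w,\pi)=\frac{I_z[\phi_{\pi^*}/\phi_\pi]}{I_z[1]}.\tag{3.1}$$
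For $A$ bounded in $C^1$, integration by parts gives
$$I_z[A]=\int e^{w'\cdot x'}(A\mu)(0,x')\,dx'+O(1/\operatorname{Re}z).$$
Hence there is a constant $z_0\ge1$ such that $I_z[1]$ and $g$ lie in a fixed compact subset of $\mathbb H$ whenever $\operatorname{Re}z\ge z_0$.

Let $\Delta$ be the norm of $P_N-P$ as a functional on the Sobolev space $H^D(X)$. Point evaluations are uniformly bounded on this Hilbert space. So $E\Delta^2\le c/N$, and changing one sample changes $\Delta$ by at most $c/N$. By the bounded differences inequality [McD89], for small $\epsilon$ the event
$$\mathcal E=\{\Delta\le N^{-1/2}\epsilon^{-1/10}\}$$
fails with probability at most $\exp(-c\epsilon^{-1/5})$. On $\mathcal E$, simultaneously for all $\pi$ and all $\operatorname{Re}z\ge z_0$, formula (3.1) gives
$$\gamma|G-g|\le c\sqrt\gamma\,\epsilon^{2/5}|z|^{D+1}.\tag{3.2}$$
For real $z\ge-a$ we have $c'e^{-|z|}\le\phi_w\le c(1+|z|)$. Thus, for every batch,
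$$G+|\Phi(G)|\le c(1+|z|).\tag{3.3}$$

**Lemma 3.2.** *For all sufficiently small $\epsilon$, and every $\nu$ and $w'$, there is a real $z_*\in[2L,cL]$ with $|\lambda_\nu(z_*)|\ge\epsilon^{11/10}$.*

*Proof.* **Step 1: expansion.** Let $z\ge2L$ be real and $O(L)$. Fix $\pi$ and $i$, and evaluate both $G$ and $g$ at the random point $\pi^i$. The second order Taylor polynomial of $\Phi(G)$ about $g$ has the form
$$\alpha(g)+\beta(g)G-\tfrac\gamma2\Phi'(g)^2G^2 .$$
Here $\alpha$, $\beta$ and $\Phi'$ are holomorphic on $\mathbb H$, and bounded on compact sets uniformly in $\gamma$. By (3.2), the remainder on $\mathcal E$ is $O(\epsilon^{6/5}L^{3D+3})$. By (3.3), the complement of $\mathcal E$ contributes $O(\epsilon^2)$ to its expectation.

Put $\kappa_n=\phi_w(x_n)/\phi_{\pi^i}(x_n)$. Since $\pi^i$ is symmetric in the samples,
$$E\Phi(G)=E_0+E_1-\tfrac\gamma2\big(1-\tfrac1N\big)E_2-\tfrac\epsilon2E_3+O(\epsilon^{11/10}),\tag{3.4}$$
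where
$$E_0=E\alpha(g),\quad E_1=E[\beta(g)\kappa_1],\quad E_2=E[\Phi'(g)^2\kappa_1\kappa_2],\quad E_3=E[\Phi'(g)^2\kappa_1^2].$$
The term $E_2$ is absent when $N=1$.

**Step 2: rescaling.** Put $s=1/z$. In each integral $I_z$, substitute $\xi=sy$. In $E_1,E_2,E_3$, write the expectation over each displayed sample $x_n$ as an integral against $p_*$, and substitute $\xi_n=sy_n$.

Each factor $ze^{-z\xi}d\xi$ becomes $e^{-y}dy$. In $sE_3$, the factor $sz^2e^{-2z\xi_1}d\xi_1$ becomes $e^{-2y_1}dy_1$. Now restrict $y,y_1,y_2$ to $[0,2L]$. This changes each of $E_0,E_1,E_2,sE_3$ by $O(e^{-2L})=O(\epsilon^2)$.

**Step 3: continuation.** In the truncated expressions, $s$ enters only through values of $\mu$ and the $\phi_{w_k}$ at points with first coordinate $sy$, $sy_1$ or $sy_2$. This includes the dependence of $\pi^i$ on $x_1$ and $x_2$.

Let $s$ be complex with $|s|\le s_0=r_0/L$. Each of those values is its positive value at $s=0$ times $1+O(r_0)$. This form is preserved by nonnegative linear combinations and integrals, with no change of constant. It is preserved by products and quotients at the cost of a bounded factor in the constant.

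The quantities $\pi^i$, $\phi_{\pi^i}$, $p_*$ and the truncated versions of $I_z[1]$ and $g$ arise from $O(C)$ rounds of these operations. So for a small constant $r_0\le1$, independent of $K$ and $N$, all denominators and $g$ stay in a fixed compact subset of $\mathbb H$. The four truncated expressions are therefore holomorphic and bounded on $|s|\le s_0$. At $s=0$ the integrand of the truncated $sE_3$ is at least $ce^{-2y_1}$, so its value there is at least $c'$.

**Step 4: the pole.** Multiply (3.4) by $s$, and average over $i$ and $\nu$. We obtain a holomorphic function $H$ on $|s|\le s_0$ with
$$|H|\le c,\qquad H(0)\le-c'\epsilon,\qquad s\lambda_\nu(1/s)=H(s)+O(\epsilon^{11/10}).$$
The last relation holds for $s\in[\tau s_0,s_0/2]$, for any fixed $\tau>0$. Choose $\tau$ so that $\omega(0)\ge19/20$ in Section 2.3. If $|\lambda_\nu(1/s)|<\epsilon^{11/10}$ on this whole interval, then $|H(0)|\le c\epsilon^{209/200}$. This is impossible for small $\epsilon$. ∎

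**Lemma 3.3.** *For each $h>0$ there is $c$ such that, for all $N$, $\gamma$ and $\nu$,*
$$\max_J|\lambda_\nu|\ge e^{-cL^2}$$
*on every segment $J\subset\mathcal B$ of length $h$ parallel to a coordinate axis.*

*Proof.* After relabeling the features, we may use the first axis. In the variable $z$, the segment contains one of finitely many fixed intervals of length $h/2$. The constants below are therefore uniform in $J$.

First let $\epsilon\le\epsilon_0$, with $\epsilon_0<1$ small. Define $\tilde\lambda$ like $\lambda_\nu$, but with the indicator of $\mathcal E$ inside the expectation. By (3.3), $|\lambda_\nu-\tilde\lambda|\le e^{-L^3}$ on $J$ and at $z_*$.

Put $\zeta=z-z_0$. By (3.2), on $\mathcal E$ the quantity $1-\gamma+\gamma G$ stays in a fixed compact subset of $\mathbb H$ throughout the half disc $\operatorname{Re}\zeta\ge0$, $|\zeta|\le L^2$. Hence $F=\epsilon^2\tilde\lambda$ is holomorphic there, with $|F|\le c\epsilon^2/\gamma\le1$. By Lemma 3.1, the same holds on a fixed neighborhood of the interval $-a\le z\le z_0+2$.

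Suppose $|F|\le e^{-M}$ on $J$. Apply the two-constants theorem on the union of that neighborhood and the disc $|\zeta-2|<2$. It gives $|F|\le e^{-cM}$ for $|\zeta-2|\le1$. The harmonic function
$$v(\zeta)=\log\Big|\frac{\zeta+2}{\zeta-2}\Big|-\log\frac{L^2+2}{L^2-2}$$
is nonpositive on the boundary of the half disc, and at most $\log5$ on $|\zeta-2|=1$. The maximum principle gives $\log|F|\le-c'Mv$ between these curves.

At $z_*$ we have $v\ge c/L$, and Lemma 3.2 gives $|F|\ge\epsilon^4$. Therefore $M\le cL^2$. Since $e^{-L^3}$ is negligible, the claim follows.

Now let $\epsilon>\epsilon_0$, so that $\gamma>\epsilon_0$ and $N<1/\epsilon_0$. For real $z\ge z_0$ we have $G\le Y_z:=cP_N[ze^{-z\xi}]$. The variables $Y_z$ have bounded means and tend to zero almost surely as $z\to\infty$. Since $\Phi$ decreases with $\gamma$, uniform integrability gives
$$\lambda_\nu(z)\le\epsilon_0^{-1}E\log(1-\epsilon_0+\epsilon_0Y_z)\longrightarrow\epsilon_0^{-1}\log(1-\epsilon_0)<-1 .$$
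Only finitely many $N$ occur, so $|\lambda_\nu|\ge1$ at one fixed real point. Lemma 3.1 and the two-constants theorem now bound $\max_J|\lambda_\nu|$ below by a constant. ∎

## 3.3 The Bound for Arbitrary $K$

Take $r$ from Lemma 3.1 for the box $\mathcal B$, and let $h=\min(r/2,a)$. Let $\mathcal F$ be the set of all functions that are real on $\mathcal B$ and satisfy the conclusions of Lemmas 3.1 and 3.3 with these choices. It contains every $\lambda_\nu$, and does not depend on the class vectors or on $\pi^*$.

**Lemma 3.4.** *There is an integer $j\le cL^2$ such that each $F\in\mathcal F$ has at most $cj$ zeros in $\mathcal B$ on any line parallel to an axis. Moreover, $\{|F|\le\eta\}$ occupies at most a fraction $c\eta^{1/j}$ of the volume of $\mathcal B$.*

*Proof.* Let $c_1\ge1$ bound $|F|$ on the $r$-neighborhood of $\mathcal B$. Choose $j\le cL^2$ so that $\max_J|F|\ge2c_12^{-j}$ on each segment $J$ in Lemma 3.3. By Cauchy's estimates, Lagrange interpolation at any $j$ points of $J$ has error at most $c_1(h/r)^j\le c_12^{-j}$. So the interpolating polynomial has maximum modulus at least $c_12^{-j}$ on $J$. In particular, $F$ has fewer than $j$ zeros on $J$.

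Suppose $J\cap\{|F|\le\eta\}$ has length $m>0$. Choose the $j$ points in this set, with consecutive gaps at least $m/j$. The interpolating polynomial is then bounded by
$$\eta\sum_{i=1}^j\frac{(hj/m)^{j-1}}{(i-1)!\,(j-i)!}\le\eta\,(2eh/m)^j .$$
Hence $m\le4eh\,\eta^{1/j}$. Cover each line by boundedly many segments, and use Fubini's theorem. ∎

**Theorem 3.5.** *For the softmax family of Section 3.1 there is $c=c(D,\mu,a,C)$ such that the following hold for all $K\ge2$, $N\ge1$ and $\gamma\in(0,1]$.*

*(a) For all distinct class vectors and all $\pi^*$, the layer carries at most $cL^2$ of the classes on any line parallel to a coordinate axis. In particular, when $D=1$ it carries at most $cL^2$ classes in total.*

*(b) For all $(w_1,\dots,w_K)$ outside a subset of $\mathcal B^K$ of relative volume at most $1/K$, and for all $\pi^*$, the layer carries at most $cL^{2D+2}\log^DK$ classes in total.*

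*Proof.* Part (a) follows from Lemmas 3.4 and 2.1(c).

For (b), choose $\eta$ so that the fraction in Lemma 3.4 is at most $K^{-2}$. This can be done with $\log(1/\eta)=O(L^2\log K)$. Cover $\mathcal B$ by boundedly many small cubes. On each cube, a function in $\mathcal F$ is within $\eta/4$ of its Taylor polynomial of degree $O(\log(1/\eta))$. Rounding the coefficients shows that $\mathcal F$ contains an $\eta$-net for the uniform norm on $\mathcal B$, of size at most $\exp(c\log^{D+1}(1/\eta))$.

Draw the class vectors independently and uniformly. If some $F\in\mathcal F$ vanishes at $n$ of them, then some member of the net has modulus at most $\eta$ at those $n$ points. This has probability at most
$$\exp\big(c\log^{D+1}(1/\eta)\big)\binom KnK^{-2n}.$$
For $n\ge c'L^{2D+2}\log^DK$ this is at most $1/K$. Apply Lemma 2.1(c). ∎

For example, take $D=1$ and $K=\lfloor\sqrt N\rfloor$ equally frequent classes. The densities are linearly independent, and a batch contains about $\sqrt N$ samples of each class on average. With $\gamma=1$, the layer still carries only $O(\log^2N)$ classes.

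## 3.4 Coexistence on a Grid

Some power of $L$ is necessary in a bound of this kind.

**Theorem 3.6.** *Let the class vectors form the grid $\{0,a/j,\dots,(j-1)a/j\}^D$, so that $K=j^D$, and let $\pi^*_k=1/K$. If $\epsilon$ is sufficiently small and $2\le j\le L/(20D\log L)$, then almost surely*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\max_k|\pi_k(t)-1/K|\le c\,\epsilon^{1/8}.$$
*Thus all $K$ weights exceed $1/(2K)$, except during a fraction of the time that tends to zero with $\epsilon$.*

*Proof.* Let $F=\sum_l(\pi_l-\pi^*_l)\phi_{w_l}$, and fix $k$. Let $\mathcal D$ be the product of the operators $\partial_{x_i}-\omega$, where $1\le i\le D$ and $\omega$ runs over the $j-1$ grid values other than $(w_k)_i$. It annihilates every term of $F$ except the $k$-th. It multiplies that term by a number of modulus at least $(a/j)^{D(j-1)}$.

Integrate $\mathcal DF$ against $\beta(x)=\prod_i(x_i(1-x_i))^j$, and integrate by parts. The boundary terms vanish. Also $\int\beta\ge e^{-cj}$ and $|\mathcal D^*\beta|\le(cj)^{Dj}$. Therefore
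$$|\pi_k-\pi^*_k|\le(cj)^{2Dj}\|p_\pi-p_*\|_1\le\epsilon^{-1/8}\|p_\pi-p_*\|_1 .$$
For any limit point $\nu$ of $(\nu_t)$, Lemmas 2.1(a) and 2.2 and Pinsker's inequality give $\int\|p_\pi-p_*\|_1\,d\nu\le c\epsilon^{1/4}$. The first claim follows. The second follows from Markov's inequality, since $K\le L^D$. ∎

# Chapter 4. Relationship to a Penalized MLE

We return to general densities as in Section 2.1, now fixed and linearly independent. Constants depend on these densities and on $C$. They are uniform in $N$, $\gamma$ and $\pi^*\in S_K$, so some frequencies may be of order $\epsilon$.

## 4.1 The Penalty

Let $\mathcal I(\pi)_{jk}=\int f_jf_k/p_\pi$ be the Fisher information. Define $\psi$ by $\psi(0)=0$ and
$$\psi'(q)=\frac{1+s+\dots+s^{C-1}}{C(1+s)},\qquad s=1-\gamma q .$$
The penalty and the penalized likelihood are
$$\Psi(\pi)=\operatorname{tr}\psi\big(\operatorname{diag}(\pi)\mathcal I(\pi)\big),\qquad \ell_\epsilon(\pi)=P\log(p_\pi/p_*)-\epsilon\Psi(\pi).$$
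For $C=1$, the added term $-\epsilon\Psi$ equals $\frac1N\log\det\big(I-\frac\gamma2\operatorname{diag}(\pi)\mathcal I(\pi)\big)$.

The matrix $\operatorname{diag}(\pi)\mathcal I(\pi)$ is column stochastic, and $\psi$ is holomorphic for $|q|<2$. By the power series, $\nabla\Psi$ is jointly continuous in $(\pi,\gamma)\in S_K\times[0,1]$. Since $\Psi$ is homogeneous of degree zero, $\pi\cdot\nabla\Psi(\pi)=0$.

Apply Gram–Schmidt in $L^2(p_*)$ to the functions $(f_k-f_K)/p_*$, $k<K$. This gives $b(x)\in\mathbb R^{K-1}$ with $Pb=0$, $P[bb^\top]=I$ and $|b|\le cV$. Put
$$h_k=\int bf_k,\qquad M_k=\int bb^\top f_k,\qquad Q=\sum_k\pi^*_kh_kh_k^\top,\qquad u=\sum_k\pi_kh_k .$$
Then $f_k/p_*=1+h_k\cdot b$ and $p_\pi/p_*=1+u\cdot b$. The $h_k$ and $M_k$ depend continuously on $\pi^*$. We have
$$\sum_k\pi_k^*h_k=0,\qquad \sum_k\pi^*_kM_k=I,\qquad h_kh_k^\top\preceq M_k,$$
and so $0\preceq Q\preceq I$. Linear independence and Pinsker's inequality give $|u|\asymp|\pi-\pi^*|$ and $D_{\rm KL}(p_*\|p_\pi)\ge c|u|^2$.

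**Lemma 4.1.** $\partial_k\Psi(\pi^*)=h_k^\top\psi'(Q)h_k-\operatorname{tr}\big(M_kQ\psi'(Q)\big)$.

*Proof.* It is enough to treat $\psi(q)=q^n$ with $n\ge1$. Let $H$ have columns $(1,h_k)$, and let $\tilde M_k=\int(1,b)(1,b)^\top f_k$. At $\pi^*$,
$$\mathcal I=H^\top H,\qquad\partial_k\mathcal I=-H^\top\tilde M_kH,\qquad H\operatorname{diag}(\pi^*)H^\top=1\oplus Q .$$
Differentiating the factor $\operatorname{diag}(\pi)$ contributes $n(1+h_k^\top Q^{n-1}h_k)$. Differentiating $\mathcal I$ contributes $-n(1+\operatorname{tr}M_kQ^n)$. ∎

## 4.2 Expansion of a Single Batch

Let $u_i$ be the value of $u$ at $\pi^i$. Set $\delta=|u|+\sqrt\epsilon$, which is bounded. Also set $\zeta=P_Nb$ and
$$A=I-\gamma Q,\qquad S=\gamma^{-1}(I-A^C)(I+A^C)^{-1},\qquad B_k=\frac1C\sum_{i<C}A^i\big(M_k-\tfrac\gamma2h_kh_k^\top\big)A^i .$$
Note that $0\preceq S\preceq CQ$, and that $B:=\sum_k\pi^*_kB_k\succeq I/(2C)$.

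**Lemma 4.2.** *Uniformly in $\pi\in S_K$, for $i\le C$,*
$$u_i=A^iu+(I-A^i)\zeta+\rho_i+O_*(\gamma\delta^2),\qquad E\rho_i=0,\quad\rho_i=O_*(\sqrt{\gamma\epsilon}\,\delta).\tag{4.1}$$
*Furthermore,*
$$\Lambda_k(\pi)=-h_k\cdot\frac1C\sum_{i<C}Eu_i-\epsilon\,\partial_k\Psi(\pi^*)+\operatorname{tr}\big[B_k(uu^\top-\epsilon S)\big]+O(\delta^3).\tag{4.2}$$

*Proof.* Let $r(u)=P_N[b/(1+u\cdot b)]$ and $Q_\pi=\sum_k\pi_k(h_k-u)(h_k-u)^\top$. We have the exact identities
$$G_k(\pi)-1=(h_k-u)\cdot r(u),\qquad u_{i+1}=u_i+\gamma Q_{\pi^i}r(u_i).$$
Since $1/(1+u\cdot b)\le V$, the Taylor remainders below are controlled by batch averages of powers of $V$, simultaneously for all $\pi$. In particular $|r(u)|\le|\zeta|+O_*(1)|u|$. Induction gives
$$\pi^i-\pi=O_*(\sqrt\gamma\,\delta),\qquad u_i=O_*(\delta).$$

Next, $Q_\pi r(u)=Q(\zeta-u)+\Xi(\pi)+O_*(1)|u|^2$, where
$$\Xi(\pi)=(Q_\pi-Q)\zeta-Q_\pi\big(P_N[bb^\top]-I\big)u .$$
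The function $\Xi$ is centered at each fixed $\pi$, vanishes at $\pi^*$, and has Lipschitz constant $O_*(N^{-1/2})$. Thus $\gamma\Xi(\pi)=O_*(\sqrt{\gamma\epsilon}\,\delta)$ and $\gamma\Xi(\pi^i)=\gamma\Xi(\pi)+O_*(\gamma\delta^2)$. Iterating proves (4.1).

For (4.2), let $Y=(P_N-P)[bf_k/p_*]$ and $Y'=(P_N-P)[bb^\top f_k/p_*]$. Expanding $1/(1+u_i\cdot b)$ gives
$$G_k(\pi^i)-1=h_k\cdot(\zeta-u_i)-Y\cdot u_i+u_i^\top(M_k+Y')u_i+O_*(\delta^3).\tag{4.3}$$
In the terms $Y\cdot u_i$ and $u_i^\top M_ku_i$, replace $u_i$ by $A^iu+(I-A^i)\zeta$. In the term containing $Y'$, replace it by $u$. Each replacement costs $O_*(\delta^3)$, because $\sqrt{\gamma/N}\le\delta$. Since $E[Y\zeta^\top]=M_k/N$, we get
$$E[G_k(\pi^i)-1]=-h_k\cdot Eu_i+u^\top A^iM_kA^iu-\tfrac1N\operatorname{tr}\big[M_kA^i(I-A^i)\big]+O(\delta^3).$$

By (4.1) and (4.3), $\gamma(G_k(\pi^i)-1)=\gamma h_k\cdot A^i(\zeta-u)+O_*(\sqrt\gamma\,\delta^2)$, and the main term is $O_*(\sqrt\gamma\,\delta)$. Hence
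$$\gamma E(G_k(\pi^i)-1)^2=\gamma(h_k\cdot A^iu)^2+\epsilon|A^ih_k|^2+O(\delta^3).$$
As $G_k\ge1/P_NV$, we also have $\Phi(G_k)=G_k-1-\frac\gamma2(G_k-1)^2+O_*(\delta^3)$ at $\pi^i$.

Averaging over $i$ produces the first term of (4.2), the term $u^\top B_ku$, and $-\epsilon$ times
$$\frac1C\sum_{i<C}\Big(\gamma^{-1}\operatorname{tr}\big[M_kA^i(I-A^i)\big]+\tfrac12|A^ih_k|^2\Big).\tag{4.4}$$
Summing geometric series gives
$$\frac1C\sum_{i<C}A^{2i}(I+\gamma S)=2\psi'(Q),\qquad\frac1C\sum_{i<C}A^i=(I+A)\psi'(Q).$$
With Lemma 4.1, these show that (4.4) equals $\operatorname{tr}(B_kS)+\partial_k\Psi(\pi^*)$. ∎

**Corollary 4.3.** *For small $\epsilon$ and all $\pi$, we have $|\Lambda(\pi)|\le c\delta$ and $\pi^*\cdot\Lambda(\pi)\ge c|u|^2-c'\epsilon$.*

*Proof.* The first bound follows from (4.2). That formula also gives
$$\pi^*\cdot\Lambda(\pi)=\operatorname{tr}\big[B(uu^\top-\epsilon S)\big]+O(\delta^3).\tag{4.5}$$
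This proves the second bound when $|u|$ is below a small constant. Lemma 2.2 proves it elsewhere. ∎

## 4.3 Long-Run Behavior

Rare classes make $Q$ nearly singular, so (4.1) is not a uniform contraction. The next lemma uses (4.5) to control the nearly singular directions and large excursions together. Let $\Gamma_{jk}=h_j\cdot h_k$.

**Lemma 4.4.** *Consider any sequence of choices of $N,\gamma,\pi^*$ with $\epsilon\to0$, and invariant measures $\nu$ with $\limsup\pi^*\cdot\lambda(\nu)/\epsilon\le0$. Then*
$$\lambda(\nu)=-\Gamma\bar\pi_\nu-\epsilon\nabla\Psi(\pi^*)+o(\epsilon).$$

*Proof.* Start the chain from $\nu$, and put $v=u/\sqrt\epsilon$. Corollary 4.3 gives $E\delta^2=O(\epsilon)$. Apply (4.1) to $n=\lceil1/\gamma\rceil$ successive batches, and let $T=A^{Cn}$.

The errors $\rho$ are martingale differences, so their weighted sum has second moment $O(n\gamma\epsilon E\delta^2)=O(\epsilon^2)$. The other errors have total $L^1$ norm $O(n\gamma E\delta^2)=O(\epsilon)$. Thus
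$$v(n)=Tv(0)+W+o_{L^1}(1),\qquad W=\epsilon^{-1/2}\sum_{t=1}^nA^{C(n-t)}(I-A^C)\zeta_t .$$
The vector $W$ is centered and independent of $v(0)$, with covariance $S(I-T^2)$. Its independent summands are $O_*(\sqrt\gamma)$, so its fourth moment is bounded.

Any subsequence has a further subsequence along which the matrices and the laws of $v$ and $W$ converge. Keep the same letters for the limits. Then $v$ and $Tv+W$ have the same law, and $U=E[vv^\top]$ is finite by Fatou's lemma. Hence
$$U-S=T(U-S)T.$$
Since $0\preceq T\preceq e^{-CQ}$, the powers of $T$ converge to the orthogonal projection $\Pi$ onto a subspace of $\ker Q$. The matrix $S$ vanishes there. So $U-S=\Pi U\Pi\succeq0$.

By (4.5), the variables $Z=\pi^*\cdot\Lambda(\pi)/\epsilon$ converge in law to a variable with mean $\operatorname{tr}B(U-S)\ge0$. They are bounded below by Corollary 4.3, and $\limsup EZ\le0$ by hypothesis. Fatou's lemma forces $U=S$ and convergence of the means. The variables $Z$ are therefore uniformly integrable. By Corollary 4.3, so are the $|v|^2$.

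It follows that $\int uu^\top d\nu=\epsilon S+o(\epsilon)$. Since $\delta$ is bounded and tends to zero in probability, also $\int\delta^3d\nu=o(\epsilon)$. Integrating (4.2) completes the proof. ∎

**Theorem 4.5.** *Fix $C$ and linearly independent densities satisfying the moment assumption of Section 2.1. For each $\eta>0$ there is $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $\pi^*\in S_K$. Let $\hat\pi$ maximize $\ell_\epsilon$ on $S_K$, and put $\hat\lambda_k=\partial_k\ell_\epsilon(\hat\pi)-1$. Then from every interior start, almost surely,*
$$\limsup_{t\to\infty}|\bar\pi(t)-\hat\pi|\le\eta\epsilon,\qquad\limsup_{t\to\infty}\max_k\Big|\frac{\log\pi_k(t)}{C\gamma t}-\hat\lambda_k\Big|\le\eta\epsilon .$$
*In particular, class $k$ keeps a positive average weight if $\hat\pi_k>\eta\epsilon$, and its weight tends to zero exponentially if $\hat\lambda_k<-\eta\epsilon$.*

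*Proof.* Since $\pi\cdot\nabla\ell_\epsilon(\pi)=1$, optimality gives $\hat\lambda_k\le0$ and $\hat\pi\cdot\hat\lambda=0$. The inequality $\ell_\epsilon(\hat\pi)\ge\ell_\epsilon(\pi^*)$ gives $|\hat\pi-\pi^*|^2\le c\epsilon|\hat\pi-\pi^*|$, so $\hat\pi=\pi^*+O(\epsilon)$. Consequently
$$\hat\lambda=-\Gamma\hat\pi-\epsilon\nabla\Psi(\pi^*)+o(\epsilon).$$
Whenever Lemma 4.4 applies, it therefore reads
$$\lambda(\nu)=\hat\lambda-\Gamma(\bar\pi_\nu-\hat\pi)+o(\epsilon).\tag{4.6}$$

Choose a constant $\sigma>0$ with $y^\top\Gamma y\ge\sigma|y|^2$ whenever $\sum_ky_k=0$. Put $d_\nu=|\bar\pi_\nu-\hat\pi|$. We claim that for each $\kappa>0$, once $\epsilon$ is small, every ergodic invariant $\nu$ satisfies
$$\hat\pi\cdot\lambda(\nu)\ge\kappa\epsilon\,d_\nu-\kappa^2\epsilon^2/\sigma .\tag{4.7}$$
This includes the measures supported on the boundary of $S_K$.

Suppose (4.7) fails along a sequence with $\epsilon\to0$. Put $R^2=\int\delta^2d\nu$. Both $d_\nu$ and $|\lambda(\nu)|$ are $O(R)$, so
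$$\pi^*\cdot\lambda(\nu)\le\hat\pi\cdot\lambda(\nu)+c\epsilon R\le c'\epsilon R .$$
As $R$ is bounded, Corollary 4.3 gives $R^2=O(\epsilon)$. Then $\pi^*\cdot\lambda(\nu)\le c\epsilon^{3/2}$, and (4.6) holds. Using Lemma 2.1(b) and $(\hat\pi-\bar\pi_\nu)\cdot\hat\lambda\ge0$, we eventually have
$$\hat\pi\cdot\lambda(\nu)=(\hat\pi-\bar\pi_\nu)\cdot\lambda(\nu)\ge\sigma d_\nu^2-\kappa\epsilon\,d_\nu\ge\kappa\epsilon\,d_\nu-\kappa^2\epsilon^2/\sigma .$$
This contradiction proves (4.7).

Now let $\nu$ be any invariant measure with all $\lambda_k(\nu)\le0$. Integrate (4.7) over its ergodic decomposition. Convexity of the norm gives $d_\nu\le\kappa\epsilon/\sigma$. Since $\kappa$ was arbitrary, $d_\nu=o(\epsilon)$ uniformly over such $\nu$. Lemma 4.4 applies to these measures, so (4.6) gives $\lambda(\nu)=\hat\lambda+o(\epsilon)$, also uniformly. Lemma 2.1(a) finishes the proof. ∎

# Chapter 5. Applied Examples

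## 5.1 One Majority Class

Let $\pi^*_k=\epsilon m_k$ for $k\ge2$, with $m_k\ge0$ fixed. When $\gamma=1$, $m_k$ is the expected number of samples of class $k$ in a batch. Put $\Sigma_{kl}=\int f_kf_l/f_1-1$ for $k,l\ge2$. This matrix is positive definite.

**Corollary 5.1.** *Under the assumptions of Theorem 4.5, let $y$ minimize*
$$(y-m)^\top\Sigma(y-m)+\sum_k\Sigma_{kk}y_k\qquad\text{over }y\ge0 .$$
*As $\epsilon\to0$, for each $k\ge2$,*
$$\hat\pi_k/\epsilon\to y_k,\qquad\hat\lambda_k/\epsilon\to[\Sigma(m-y)]_k-\tfrac12\Sigma_{kk}.$$

*Proof.* Here $Q\to0$, $h_1\to0$ and $h_k\cdot h_l\to\Sigma_{kl}$. Since $\psi'(0)=1/2$, Lemma 4.1 gives $\partial_k\Psi(\pi^*)\to\Sigma_{kk}/2$. The numbers $\hat\pi_k/\epsilon$ are bounded. At any limit point $y$, the expansion of $\hat\lambda$ in the last proof gives the stated formula. The conditions $\hat\lambda_k\le0$ and $\hat\pi_k\hat\lambda_k=0$ become the optimality conditions of the displayed strictly convex problem. ∎

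In this regime the thresholds do not depend on $C$. To leading order, increasing $C$ only multiplies the extinction rate per batch. Each example below holds almost surely for all sufficiently small $\epsilon$.

**Example 5.2 (two classes).** Here $y_2=(m_2-\frac12)_+$, whatever the densities. With $\gamma=1$, the minority class survives if it contributes more than half a sample per batch on average, and dies if it contributes less. For nearly identical densities, this agrees with the two-agent diffusion criterion of [Zhi21].

**Example 5.3 (no threshold works for all models).** Take Gaussians of unit variance with means $0,\theta,-\theta$, where $\theta\ne0$, and let $m_2=m_3=m$. Then $\Sigma_{22}=\Sigma_{33}=e^{\theta^2}-1$ and $\Sigma_{23}=e^{-\theta^2}-1$. Both minority classes survive when $m$ exceeds
$$\frac1{2(1-e^{-\theta^2})},$$
and both die when it is smaller. For $\theta=0.1$ and $\gamma=1$, fifty samples of each class per batch are not enough.

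**Example 5.4 (an absent class survives).** Take means $0,\theta,2\theta$, with $m_2=0$ and $m_3\ge\frac12$. If $y_2=0$, then $y_3=m_3-\frac12$ and $\hat\lambda_2/\epsilon\to\frac12(e^{2\theta^2}-e^{\theta^2})>0$. This contradicts optimality. So the layer keeps a positive average weight on a class that never occurs in the data.

## 5.2 Summary of Conclusions

With fixed class densities, sampling noise limits the classes that warm-started dynamic responsibility can keep. For the analytic softmax family with one bounded feature, the largest number that can coexist lies between orders $L/\log L$ and $L^2$. For a fixed linearly independent mixture and small $\epsilon$, a Fisher information penalty gives the survival thresholds of rare classes.

Several questions remain open. The two powers of $L$ do not match. The extinction rates in Chapter 3 may be extremely small, and the proof uses an edge of the feature space, so it does not cover untruncated Gaussians. Chapter 4 covers Gaussians with a common covariance, but gives no explicit $\epsilon_0$. Finally, none of these results treats a network trained together with the class weights, where learned biases might offset the noise.
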